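# Shooting problems with a finite stock of bullets: the limits of index policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Red has $M$ bullets with which to engage Blue targets, any of which may kill him in return. With unlimited bullets an index policy is optimal, and it has been asserted that this policy stays optimal for a finite stock provided that the indices deteriorate. We show that the assertion is false and that the problem is intractable. Suppose that every Blue has a known value, kill probability and lethality, so that its index never changes. For every fixed rational discount factor $\beta\in(0,1]$, deciding whether a given Blue is an optimal first target is PSPACE-complete. This result concerns exact optimisation, with $M$ in unary and no bound on the number of Blue types. For the same targets, indices computed at discount factor $\beta(1-1/M)$ earn at least $M/(2M-1)$ of the optimum. When $\beta=1$, no index which ignores the number of bullets remaining can guarantee more.

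## 1 Introduction

An index theorem reduces a choice between many projects to a separate calculation for each. The first such theorem for bandit processes is due to Gittins and Jones (1974). Nash (1980) extended it to projects whose returns are linked multiplicatively.

Glazebrook, Mitchell, Gaver and Jacobs (2004), hereafter GMGJ, used Nash's theorem to solve problems in which a shooter, Red, runs a risk that depends on the Blue he engages. Their Red has unlimited ammunition. In their Section 7(a) they assert that the same policies remain optimal with finitely many bullets in the *deteriorating* case, where every inconclusive engagement lowers the index of the Blue concerned. Our references are to this report, and we make no claim about the later journal treatment by Glazebrook et al. (2007). Earlier shooting models are reviewed by Glazebrook and Washburn (2004).

The aim of this paper is to establish how much of the theory survives a limit on ammunition. A small example refutes the assertion, but leaves open the possibility of an amended index or some other efficient rule. Our main result excludes every such repair unless P = PSPACE. It does so for the simplest Blues in GMGJ, which are either alive or dead and are described by three known numbers. The difficulty arises because Red may reserve bullets for a valuable and dangerous target. An early kill releases the reserve, and the targets he previously left alive then matter again.

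The closest positive results concern jobs which need only one attempt. Kadane (1969) gave their optimal order, while Stadje (1995) and Chade and Smith (2006) showed that a fixed number of them can be selected greedily. Agnetis, Leus, Perneel and Salvadori (2025) proved that selection becomes NP-hard when jobs carry individual costs. Their reduction gives all jobs the same index and balances a product of probabilities against logarithmic costs. Our construction shares both devices, although our model has no selection costs.

PSPACE-hardness is known for stochastic scheduling with precedence constraints (Papadimitriou 1985), for restless bandits (Papadimitriou and Tsitsiklis 1999) and for multidimensional stochastic packing (Dean, Goemans and Vondrák 2005). For independent jobs on parallel machines, Moseley, Pruhs, Uetz and Zhou (2026) obtain #P-hardness. Our problem has one server, no precedence constraints, and two-state projects which do not move when idle. We know of no earlier hardness result for it.

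Section 2 gives the model and states the main theorem. Sections 3–5 prove it in three stages. Section 6 gives the sharp guarantee for indices which ignore the remaining stock, and an upper bound for those which use it. Section 7 lists the questions left open.

## 2 A Model with Finite Ammunition

Red has $M$ bullets and faces $N$ Blues. We take Model 1 of GMGJ with every Blue's type known.

(i) Blue $j$ has value $R_j>0$, kill probability $r_j\in(0,1]$ and lethality $\theta_j\in[0,1]$. Engaging it uses one bullet, kills it with probability $r_j$ and kills Red with probability $\theta_j$. All these events are independent, and Red observes the outcome.

(ii) Killing Blue $j$ with the $t$th shot earns $\beta^tR_j$, whether or not Red survives that engagement.

(iii) While Red lives, the state is $(S,m)$, where $S$ is the set of live Blues and $m$ is the remaining stock.

Put $w_j=\beta R_jr_j$ and $\sigma_j=\beta(1-\theta_j)$. The optimal return is zero if $S=\emptyset$ or $m=0$, and otherwise satisfies

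$$V(S,m)=\max_{j\in S}\Big\{w_j+\sigma_j\big[r_jV(S\setminus j,m-1)+(1-r_j)V(S,m-1)\big]\Big\}.\tag{1}$$

Nash's index for a live Blue is the constant $G_j=w_j/(1-\sigma_j)$.

To see that the index policy can fail, let $\beta<1$. Take $M$ Blues with $r=1$, $\theta=0$ and $w=1-\beta$, each of index 1. Add one Blue with $r=\theta=1$ and $w$ slightly below 1. The index policy spends every bullet on the harmless Blues and earns $1-\beta^M$, whereas one shot at the last Blue earns almost 1. For $\beta=0.95$ and $M=25$ the loss exceeds 27%, and for fixed $M$ it approaches 100% as $\beta\to1$. The perturbation in Corollary 7 makes this example strictly deteriorating.

**Theorem 1** *Fix a rational $\beta\in(0,1]$. Given rational $(R_j,r_j,\theta_j)$, $1\le j\le N$, in binary and $M$ in unary, it is PSPACE-complete to decide whether a specified Blue is an optimal first target. Hardness holds for instances whose optimal first target is unique. Hence finding such a target is PSPACE-hard.*

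Membership of PSPACE follows by evaluating (1) depth first, since the recursion has depth $M$ and involves only numbers of polynomial length.

For hardness it is convenient to work with costs. Given $\Gamma\ge1$, write $e_j=\Gamma(1-\sigma_j)-w_j$ and $D=\Gamma-V$. Then $D=\Gamma$ if $S=\emptyset$ or $m=0$. Otherwise $D(S,m)=\min_{j\in S}Q_j(S,m)$, where

$$Q_j(S,m)=e_j+\sigma_j\big[r_jD(S\setminus j,m-1)+(1-r_j)D(S,m-1)\big].\tag{2}$$

Write $\ell_j(x)=e_j+\sigma_jx$. The cost of a policy is the expectation of $\ell_{j_1}\circ\cdots\circ\ell_{j_l}(\Gamma)$, where $j_1,\dots,j_l$ are the targets it would engage if Red were never hit.

Conversely, any data with $0\le\sigma_j\le\beta$, $0<r_j\le1$ and $e_j<\Gamma(1-\sigma_j)$ come from a shooting problem. In auxiliary cost problems we also allow $r_j=0$.

**Lemma 2** *Consider two cost problems with the same Blues, $\Gamma$ and $M$, both satisfying $0\le e_j\le\Gamma(1-\sigma_j)$. If corresponding values of $e_j,\sigma_j,r_j$ differ by at most $\omega$, then corresponding values of $Q_j$ and $D$ differ by at most $3M\Gamma\omega$.*

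**Proof** By induction, $0\le D\le\Gamma$ in both problems. Each application of (2) therefore increases the discrepancy by at most $\omega+2\Gamma\omega$. ∎

The reduction has three stages. Section 3 expresses a two-person game as a problem of probing a set of *light* Blues. Section 4 adds further Blues, so that Red must follow a timetable which begins with those probes. Section 5 perturbs the data so that his choices within the timetable solve the probing problem.

## 3 Stage 1 – Red probes the Blue force

A *subset-sum game* is specified by non-negative integers $a_1,\dots,a_{2n},b$. Two players choose bits $x_1,\dots,x_{2n}$ in turn. The first player moves at odd $t$ and wins if $\sum_ta_tx_t=b$. Such games are known to be hard; see Travers (2006) and Fearnley and Jurdziński (2015). We need the following form of the standard reduction.

**Lemma 3** *Given a subset-sum game in which exactly one choice of $x_1$ lets the first player force a win, it is PSPACE-hard to determine that choice.*

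**Proof** Deciding the truth of a closed quantified Boolean formula $\Phi$ is PSPACE-complete (Stockmeyer and Meyer 1973). The formula $(x_1\wedge\Phi)\vee(\neg x_1\wedge\neg\Phi)$ holds exactly when $x_1$ is the truth value of $\Phi$. Put it in prenex form. By adding innermost existential variables, make its matrix a conjunction of clauses with three literal occurrences each.

Give each clause two further innermost existential bits. The clause is satisfied exactly when these can be chosen so that

$$(\text{number of true literals})+(\text{sum of the two bits})-3=0.$$

The left-hand sides are affine in the bits and take integer values in $[-3,2]$. They all vanish if and only if their sum with weights $1,10,10^2,\dots$ vanishes.

In this single equation, replace each bit having a negative coefficient by its complement, recording whether $x_1$ is affected. Insert bits with coefficient zero so that the quantifiers alternate. The resulting $b$ is non-negative because the equation has a solution. ∎

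Fix such a game and put

$$q=\beta/4,\qquad L=1+b+\sum_ta_t,\qquad \eta=\frac{(q/4)^n}{1000L^3},\qquad \tau=\eta^3 .$$

The light Blues form groups $J_1,\dots,J_{2n}$ with union $J$. Each carries two labels, $a(j)$ and $p(j)$.

- For odd $t$, the group $J_t$ has two members, representing $x_t=0$ and $x_t=1$. They have $a(j)=0$ and $a(j)=a_t$ respectively, and $p(j)=1$.
- For even $t$, it has one member, with $a(j)=a_t$ and $p(j)=2$. A kill represents $x_t=1$.

Define the kill probabilities by

$$\rho_j=q^{p(j)}\{1-\eta a(j)\},\qquad r_j=\frac{\rho_j(1-q)}{q(1-\rho_j)} .$$

If $X_j$ is the geometrically distributed number of shots needed to kill $j$, then $Eq^{X_j}=\rho_j$. Direct substitution gives, for $j\in J_t$,

$$0\le1-r_j\le2\eta a_t\quad(t\text{ odd}),\qquad q/4\le r_j\le1/4\quad(t\text{ even}).\tag{3}$$

For $T\subseteq J$ let $X_T=\sum_{j\in T}X_j$ and $y(T)=Eq^{X_T}=\prod_{j\in T}\rho_j$. Put $Y=y(J)$ and

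$$y_k=Yq^{-k}(1+\eta b),\qquad 0\le k\le3n.$$

Since $Y\le q^{4n}$, we have $Y\le y_k\le1$. With $\psi(u)=e^u-1-u$, define

$$\Delta(T)=\min_k\psi\big(\log\{y(T)/y_k\}\big).$$

This is the gap between the logarithm and the lowest of its tangents at the points $y_k$:

$$\min_k\{y(T)/y_k-1+\log y_k\}=\log y(T)+\Delta(T).\tag{4}$$

A *plan* is a deterministic adaptive rule which fires one shot at a member of $J_t$ for $t=1,\dots,2n$ in turn. Risk to Red is ignored. We write $T$ for the random set of light Blues which survive.

**Lemma 4** *The minimum of $E\Delta(T)$ over plans opening with the losing move exceeds the minimum over plans opening with the winning move by at least $22\tau$.*

**Proof** Let $k$ and $v$ be the sums of $p(j)$ and of $a(j)$ over the Blues killed. Then $0\le k\le3n$, and $u=\log\{y(T)/y_k\}$ satisfies

$$u=-\sum_{j\in J\setminus T}\log\{1-\eta a(j)\}-\log(1+\eta b),\qquad |u-\eta(v-b)|\le\eta^2L^2 .$$

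In particular $|u|\le2\eta L\le1/500$. Any other choice of $k$ gives an argument of modulus greater than 1, at which $\psi>1/3$. Hence $\Delta(T)=\psi(u)$, which lies between $u^2/4$ and $u^2$.

Suppose the plan follows a winning strategy. If no odd-numbered shot misses, then $v=b$ and $\Delta(T)\le\eta^4L^4$. By (3), such a miss has probability at most $2\eta L$. Therefore

$$E\Delta(T)\le\eta^4L^4+(2\eta L)^3\le9\eta^3L^3 .$$

Now take any plan which opens with the losing move. Its behaviour on histories with no odd-numbered miss defines a strategy for the first player. Some sequence of replies defeats that strategy. By (3), the corresponding history has probability at least $\frac12(q/4)^n$. On it $v\ne b$, so $|u|\ge\eta/2$. Thus

$$E\Delta(T)\ge(q/4)^n\eta^2/32\ge31\eta^3L^3 .$$

The two bounds differ by at least $22\tau$. ∎

## 4 Stage 2 – Red holds bullets in reserve

Define, in this order,

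$$d=\frac2q,\qquad \mu=\frac{\tau Y}{4d},\qquad \zeta=\mu Y,\qquad z=\frac\zeta4,\qquad \kappa=\zeta z .$$

Let $K\ge3n+1$ be the least integer with $q^{K-3n-1}\le\tau Y/4$. Give Red $M=K+1+2n$ bullets.

Put $d_K=d$ and $d_{m-1}=(d_m-2)/z$ for $1\le m\le K$, and take $\Gamma=d_0$. Since $d\ge8$,

$$d_{m-1}\ge3d_m/\zeta\quad(1\le m\le K),\qquad \Gamma\ge d(3/\zeta)^K .\tag{5}$$

Finally, let

$$\varepsilon=\frac{\kappa\tau q^{2n}}{8M\Gamma},\qquad g=\frac{\varepsilon q^{4n}}2,\qquad \xi_t=q^{2n-t}.$$

We add a set $\mathcal A=\{A_0,\dots,A_{3n}\}$ of Blues which die at the first shot, and one further Blue $Z$. Table 1 defines an auxiliary cost problem $I^1$.

| Blue | $e_j$ | $\sigma_j$ | $r_j$ | Scheduled at stock |
|---|---|---|---|---|
| $j\in J_t$ | $\varepsilon\xi_t^2$ | $s_t=q-2\varepsilon\xi_t$ | as in Section 3 | $M+1-t$ |
| $A_k$ | $1-\alpha_kd$ | $\alpha_k=\zeta/y_k$ | $1$ | $K+1$ |
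| $Z$ | $2$ | $z$ | $0$ | $1,\dots,K$ |

Table 1: The Blues of problem $I^1$ and Red's timetable

Observe that $\zeta\le\alpha_k\le\mu\le q/8$, that $3/4\le1-\alpha_kd\le1$, and that $3q/4\le s_t\le q$.

Problem $I^0$ is the same except that every light Blue has $e_j=0$ and $\sigma_j=q$. Superscripts on $D$ and $Q$ indicate the problem. Call $(S,m)$ *regular* if $S$ contains $Z$ and every Blue scheduled at a stock of $m$ or less.

**Lemma 5** *There are numbers $d_{K+1},\dots,d_M$ such that, at every regular state with $m\ge1$, $Q^1_j(S,m)=d_m$ if $j$ is scheduled at $m$, and $Q^1_j(S,m)\ge d_m+g$ otherwise.*

**Proof** Put $d_{K+1}=1$. For $m=M+1-t$ put $d_m=\ell_j(d_{m-1})$, where $j\in J_t$ and so

$$\ell_j(x)=qx+\varepsilon\{(x-\xi_t)^2-x^2\}.\tag{6}$$

We have $d_{K+1}=\xi_{2n}$. Downward induction on $t$ using (6) gives $|d_{M-t}-\xi_t|\le2\varepsilon$, and $0\le d_m\le1/2$ for $m>K+1$.

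Every Blue scheduled at $m$ satisfies $\ell_j(d_{m-1})=d_m$. We check that every other Blue satisfies $\ell_j(d_{m-1})\ge d_m+g$.

- If $m\le K$, an unscheduled Blue has $\sigma_j\ge\zeta$. By (5), $\ell_j(d_{m-1})\ge3d_m$.
- If $m=K+1$, a light Blue gives at least $3/2$ and $Z$ gives at least $2$.
- If $m=M+1-t$, then $Z$ and the $A_k$ give at least $3/4$. For $j\in J_{t'}$ with $t'\ne t$, put $\omega=|\xi_t-\xi_{t'}|$. Then $\omega\ge q^{2n}\ge8\varepsilon$, so by (6) the excess over $d_m$ is at least $\varepsilon\{(3\omega/4)^2-(\omega/4)^2\}\ge g$.

Since $d_m\le\Gamma$, induction in (2) now gives $D^1(S,m)\ge d_m$ at every state. This yields the bound for unscheduled Blues. Because $r_Z=0$, a scheduled shot from a regular state always leads to a regular state. A second induction gives the asserted equality. ∎

We shall shortly allow $Z$ to be killed, and so need to know what Red does with a released reserve. Write $\mathcal A_k=\mathcal A\setminus\{A_k\}$ and $\bar\alpha=\prod_k\alpha_k$.

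**Lemma 6** *For $T\subseteq J$,*

$$D^0(T\cup\mathcal A_k,m)=\begin{cases}D^0(\mathcal A_k,m),&m\le3n,\\[2pt] (h_k+\Gamma\bar\alpha/\alpha_k)\,Eq^{\min(X_T,\,m-3n)},&m\ge3n,\end{cases}$$

*where $h_k$ depends only on $k$ and $|h_k-1|\le\mu d$. The numbers $D^0(\mathcal A_k,m)$ can be computed in polynomial time.*

**Proof** Condition on the $X_j$. Any policy produces a sequence of at most $m$ shots. At most $X_T$ of them are light, and no member of $\mathcal A_k$ occurs twice. We find a cheapest sequence subject to these restrictions.

Since $q(e+\alpha x)\le e+\alpha qx$ for $e\ge0$, the light shots may be placed first. If there are $i$ of them, the cost is $q^i(h+\pi\Gamma)$. Here $\pi\ge\zeta^{3n}$ is the product of the $\alpha$'s used, and $0\le h\le1/(1-\mu)\le2$.

By (5), $\pi\Gamma\ge6/q$. Appending an unused member of $\mathcal A_k$ therefore replaces $h+\pi\Gamma$ by at most

$$2+\mu\pi\Gamma\le q\pi\Gamma .$$

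This gain pays for deleting one light shot, should room be needed. Hence some cheapest sequence uses $\min(m,3n)$ members of $\mathcal A_k$, preceded by as many light shots as the restrictions allow.

Red can realise this sequence without knowing the $X_j$. He shoots at light Blues while any survive and more than $3n$ bullets remain, and then turns to $\mathcal A_k$. When all of $\mathcal A_k$ is used, $\pi=\bar\alpha/\alpha_k$, and the least value $h_k$ of $h$ lies in $[1-\mu d,\,1/(1-\mu)]$. This proves the formula.

By adjacent interchange, any chosen subset of $\mathcal A_k$ is best engaged in increasing order of $e_j/(1-\sigma_j)$. A dynamic programme over the position in that order and the number of Blues still to be chosen computes $D^0(\mathcal A_k,m)$. ∎

Introduce

$$F(T)=\sum_{i=1}^{K-3n}z^i\,Eq^{\min(X_T,\,K-3n-i)},$$

$$\gamma_k=\alpha_k\Big\{\sum_{i=K-3n+1}^Kz^iD^0(\mathcal A_k,K-i)-\sum_{i=1}^Kz^id_{K-i}\Big\}.$$

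Lemma 6 gives

$$\alpha_k\sum_{i=1}^Kz^i\{D^0(T\cup\mathcal A_k,K-i)-d_{K-i}\}=\gamma_k+\Gamma\bar\alpha F(T)+\alpha_kh_kF(T).\tag{7}$$

Separating the first term of $F$ shows that

$$0\le F(T)/z-y(T)\le q^{K-3n-1}+2z\le\tau Y/4+2z .$$

Since $\alpha_kz=\kappa/y_k\le\kappa/Y$ and $h_k\le2$, it follows that

$$\Big|\alpha_kh_kF(T)-\frac{\kappa y(T)}{y_k}\Big|\le\frac\kappa Y\Big(\mu d+\frac{\tau Y}2+4z\Big)\le\kappa\tau.\tag{8}$$

Thus the choice of $A_k$ supplies the slope of the $k$th tangent in (4).

## 5 Stage 3 – Red chooses his first target

Let $\operatorname{Log}x$ be a rational approximation to $\log x$ with error at most $\tau/(2n)$. Define $c_Z=0$ and

$$c_{A_k}=\kappa(\operatorname{Log}y_k-1)-\gamma_k,\qquad c_j=\kappa\,s_ts_{t+1}\cdots s_{2n}\,r_j\operatorname{Log}\rho_j\quad(j\in J_t).$$

Put $C=1+\max_j|c_j|$ and $\delta=g/(10M\Gamma C)$. The final problem $I$ is obtained from $I^1$ by setting $r_Z=\delta$ and adding $\delta c_j$ to each $e_j$. From now on, $D$ and $Q$ without superscripts refer to $I$.

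In $I^1$ each $e_j$ lies in $[2g,2]$, and it changes by at most $g/10$. In $I$ we therefore have

$$0<e_j<3<\Gamma(1-\sigma_j),\qquad 0<\sigma_j<\beta,\qquad r_j>0 .$$

So $I$ is a shooting problem, with $6n+2$ Blues.

The construction takes polynomial time. The rationals $\tau,Y,\zeta,z$ have polynomial length, and $K=O(n+\log\{1/(\tau Y)\})$. Hence $M$ is polynomially bounded, and the affine recursion for $\Gamma$ produces a number of polynomial length. The $\gamma_k$ are available from Lemma 6, and the logarithms are needed to only polynomially many digits.

**Proof of Theorem 1** By Lemma 2, values in $I$ and $I^1$ differ by at most $0.3g$. By Lemma 5, at a regular state of $I$ every unscheduled Blue is worse than every scheduled one by at least $0.4g$. Red therefore follows the timetable for as long as $Z$ lives.

At regular states put $W(S,m)=\{D(S,m)-d_m\}/\delta$. We evaluate $W$ backwards through the timetable.

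*The last $K$ bullets.* For $1\le m\le K$, equation (2) gives

$$W(S,m)=z\{D(S\setminus Z,m-1)-d_{m-1}+(1-\delta)W(S,m-1)\}.$$

As $W(S,0)=0$, we obtain

$$W(T\cup\mathcal A_k\cup\{Z\},K)=\sum_{i=1}^Kz^i(1-\delta)^{i-1}\{D(T\cup\mathcal A_k,K-i)-d_{K-i}\}.\tag{9}$$

Lemma 2 gives $|D-D^0|\le6M\Gamma\varepsilon+0.3g$. Dropping the factor $(1-\delta)^{i-1}$ changes the coefficient of $z^i$ by at most $K\delta\Gamma\le0.1g$. Since $\sum_iz^i\le1$, the sum in (9) differs from the sum in (7) by at most $6M\Gamma\varepsilon+0.4g\le\kappa\tau$.

*The shot at stock $K+1$.* Write $W^*(T)=W(T\cup\mathcal A\cup\{Z\},K+1)$. Then

$$W^*(T)=\min_k\{c_{A_k}+\alpha_kW(T\cup\mathcal A_k\cup\{Z\},K)\}.$$

Apply the preceding estimate, then (7) and (8), and replace $\operatorname{Log}y_k$ by $\log y_k$. The terms $\gamma_k$ cancel, and (4) gives

$$\big|W^*(T)-\Gamma\bar\alpha F(T)-\kappa\log y(T)-\kappa\Delta(T)\big|\le3\kappa\tau.\tag{10}$$

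*The first $2n$ shots.* At stock $m=M+1-t$,

$$W(S,m)=\min_{j\in J_t}\big\{c_j+s_t[r_jW(S\setminus j,m-1)+(1-r_j)W(S,m-1)]\big\}.$$

Put $\Lambda=s_1\cdots s_{2n}$. For $j\in J_1$, let $Q_j$ be the optimal cost of opening with $j$. Unrolling the recursion gives

$$\frac{Q_j-d_M}{\delta\Lambda}=\min E\Big[\kappa\sum_{t=1}^{2n}r_{j_t}\operatorname{Log}\rho_{j_t}+W^*(T)\Big],\tag{11}$$

where $j_t$ is the $t$th target and the minimum is over plans with $j_1=j$.

Two contributions to (11) are the same for every plan. First, a shot at $j$ removes $\log\rho_j$ from $\log y$ with probability $r_j$. Hence

$$E\Big[\sum_tr_{j_t}\log\rho_{j_t}+\log y(T)\Big]=\log Y.\tag{12}$$

Secondly, sample all the $X_j$ in advance. After any plan, the number of further shots needed to kill the light survivors is exactly $X_J-2n$. Given the history, this number is a sum of independent geometric variables with parameters $r_j$, $j\in T$. Therefore

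$$EF(T)=\sum_{i=1}^{K-3n}z^i\,Eq^{\min(X_J-2n,\,K-3n-i)},\tag{13}$$

whatever the plan.

By (10), (12) and (13), the right-hand side of (11) equals

$$\text{constant}+\kappa\min E\Delta(T)$$

to within $4\kappa\tau$, where the constant does not depend on $j$. Lemma 4 shows that the member of $J_1$ representing the winning move is better than the other by at least $14\delta\Lambda\kappa\tau$. It is therefore the unique optimal first target, and Lemma 3 completes the proof. ∎

The indices in this construction are constant. They can be made to fall strictly.

**Corollary 7** *For each fixed rational $\beta\in(0,1]$, finding an optimal first target in Model 1 of GMGJ with a finite stock is PSPACE-hard, even if every inconclusive engagement strictly lowers the index of the Blue engaged. The number of types is part of the input.*

**Proof** The optimal opening in $I$ has a margin of at least $\nu=\min(0.4g,\,14\delta\Lambda\kappa\tau)$. Put $\chi=\min\{1/4,\ \nu/(5M\sum_jR_j)\}$. Independently for each $j$, let the kill probability be $r_j(1-\chi)$ or $r_j(1-2\chi)$ with equal prior probabilities. Keep $R_j$ and $\theta_j$ as they are.

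The posterior mean kill probability falls strictly after every miss, and so does the one-step index. By Section 3(a) of GMGJ, a decreasing one-step index equals the index.

Under any policy, the old and new problems can be coupled to agree with probability at least $1-2\chi M$. Every policy's return thus changes by at most $2\chi M\sum_jR_j\le0.4\nu$. The optimal opening is unchanged. ∎

### Comments

(a) For known types, the problem is easy if any one of three features is removed. With unlimited bullets, Nash's index is optimal. If every $r_j=1$, the dynamic programme in Lemma 6 applies. If all $\theta_j$ are equal, the index orders Blues by $w_j$. Given the $X_j$, that order maximises the sum of the first $t$ values of $w$ for every $t$, and so is optimal for every $M$.

(b) The proof uses many distinct types. With a bounded number of known types, (1) can be solved in polynomial time by recording how many Blues of each type survive.

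## 6 Performance of index policies

We now ask what an index can still guarantee. In this section we allow the full Model 1 of GMGJ, in which each Blue has an independent prior over finitely many triples $(R,r,\theta)$.

Let $w_j(i)$ and $\sigma_j(i)$ be the posterior means of $\beta Rr$ and $\beta(1-\theta)$ after $i$ inconclusive engagements with Blue $j$. Define

$$H^M_j(i)=\frac{w_j(i)}{1-(1-1/M)\sigma_j(i)} .\tag{14}$$

Apart from a common scaling, this is the one-step index of GMGJ at discount factor $\beta(1-1/M)$.

A *fixed index policy* engages the live Blue with the largest value of some function of that Blue's parameters and state. Ties go to the lowest label. The function may be chosen with knowledge of $M$ and of the whole Blue force, but may not change as bullets are spent.

**Theorem 8** *(a) Suppose that each $H^M_j(i)$ is non-increasing in $i$, as it is when types are known. Then the fixed index policy based on (14) earns at least $M/(2M-1)$ of the optimal return.*

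*(b) For $\beta=1$ and each $M$, there is a problem with known types in which no fixed index policy earns a larger fraction.*

The proof of (a) combines a charging argument in the style of Weber (1992) with a comparison along sample paths. Chan and Farias (2009) use a sample-path comparison to obtain a factor of two for stochastic depletion problems.

**Proof** (a) Treat discounting as an independent chance $1-\beta$ that the conflict ends after each engagement. Call an engagement *terminal* if this happens or Red is killed. Give a terminal engagement weight 1 and every other engagement weight $1/M$.

Given the past, the expected weight of an engagement is the denominator of (14). The return of any policy is therefore

$$E\sum_{\text{engagements}}(\text{index})(\text{weight})=\int_0^\infty E\,B(\lambda)\,d\lambda,$$

where $B(\lambda)$ is the total weight of its engagements with index above $\lambda$.

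Sample in advance every Blue's type and the outcomes of its successive engagements. For each Blue, list these engagements up to and including the first which kills it or is terminal. Fix $\lambda$ and let $U$ be the set of listed engagements with index above $\lambda$. By monotonicity, $U$ consists of an initial segment of each list. The policy based on (14) thus makes no engagement outside $U$ until it has completed $U$.

If it completes $U$, its $B(\lambda)$ is at least that of any other policy. If not, it has made either a terminal engagement or $M$ engagements within $U$, and so $B(\lambda)\ge1$. No policy accumulates weight greater than $1+(M-1)/M$. In both cases the policy obtains at least $M/(2M-1)$ of any other policy's $B(\lambda)$. Taking expectations and integrating proves (a).

(b) Let Blue 1 have $R=r=\theta=1$. Add $M$ identical Blues with $R=1/M$, $r=1$ and $\theta=0$. A fixed index policy either opens with Blue 1 or spends all its bullets on the others. It earns 1 in either case. Killing $M-1$ harmless Blues and then Blue 1 earns $(2M-1)/M$. ∎

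An index may instead be recomputed as the stock falls. If it remains a separate calculation for each Blue, a constant loss is still unavoidable.

**Proposition 9** *Let $\beta=1$ and $M=2$. Consider any policy which ranks Blues by a single function of their own parameters, their own state and the remaining stock, with ties going to the lowest label. On some problem with three known Blues it earns at most $\sqrt3/2$ of the optimum.*

**Proof** Put $s=1/\sqrt3$, $x=(\sqrt3-1)/2$ and $v=1/(1-s)$. Consider types 1, 2 and 3, all with $r=1$, whose pairs $(w,\sigma)$ are $(x,1)$, $(1,s)$ and $(v,0)$.

Suppose that with two bullets the index of type 1 is at least that of type 2. Against Blues of types $(1,2,2)$ the policy then earns $1+x$, although $1+s$ is available.

Otherwise, against types $(1,2,3)$ it opens with type 2 or type 3. It earns at most $\max(1+sv,v)=v$, although $x+v$ is available.

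Both $(1+x)/(1+s)$ and $v/(x+v)$ equal $\sqrt3/2$. ∎

## 7 Extensions and comments

(a) The margins in Theorem 1 are exponentially small. The theorem does not exclude an approximation scheme, and we do not know whether a fully polynomial one exists.

(b) The construction uses Blues of very different values. We leave open the complexity of maximising the expected number of kills, for which $\beta=1$ and every $R_j=1$.

(c) For known types and $\beta=1$, consider indices which use a Blue's own data together with both the initial and the remaining stock. Theorem 8 and Proposition 9 place their best guarantee, taken over all $M$, between $1/2$ and $\sqrt3/2$. We have not determined its value.
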